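\documentclass[12pt,a4paper,reqno]{amsart}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{teo}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\pical}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathfrak{F}}
\DeclareMathOperator{\bari}{bar}

\title[Bounded Densities by One Descent Step]{Bounded Densities in a
Transport and Interaction Problem by One Descent Step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of Santambrogio's theorem that, on a convex domain,
the minimizers of an attractive interaction energy plus the squared
Wasserstein distance from a bounded density have bounded density. A single
variation shows that any minimizer is sent onto the given measure by an
explicit Lipschitz map, and the bound follows, with a sharp constant. No
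duality, approximation or Monge-Amp\`ere theory is needed.
\end{abstract}
\maketitle

\section{Introduction}\label{sec1}

This note deals with the variational problem
$$\min_{\nu\in\pical(\Omega)}\ \F^{\mu}(\nu):=\frac12W_2^2(\mu,\nu)
+\int_{\Omega\times\Omega}V(|y-z|^2)\,\nu(dy)\,\nu(dz),$$
where $\pical(\Omega)$ is the space of probability measures on a compact
convex set $\Omega\subset\R^d$, the measure $\mu\in\pical(\Omega)$ is given
and $V$ is increasing. In urban planning models such as
\cite{ButSan,CarSan} one thinks of $\mu$ as a population and of $\nu$ as
the services it uses. The first term keeps the services near the
population, while the second draws them together, and one may ask whether
this attraction can make $\nu$ singular. The main result of Santambrogio's
paper \cite{San} (Theorem 3.4 in the arXiv version) says that it cannot: if
$\mu\in L^\infty$, $V\in C^2$ and $V'>0$, then minimizers exist and all of
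them belong to $L^\infty$.

The proof in \cite{San} goes through a family of regularized problems, with
smoothed data, a barrier term and a penalization selecting the minimizer
under study. Their optimality conditions are obtained by Kantorovich
duality. Caffarelli's regularity theory then makes it possible to evaluate
the Monge-Amp\`ere equation at a maximum point of the density, and a
passage to the limit concludes. Maximum principles of this kind also give
the later $L^\infty$ estimates for related functionals in \cite{CarrSan}
and \cite[Proposition 3.2]{DiMSan}.

Here we work on the minimizer itself, in two steps. First we move each
particle of $\nu$ a little in the direction of the total force acting on
it. All the forces pull towards points of $\Omega$, so the particle stays
in $\Omega$, and by minimality the total force must vanish. This balance
says that $\mu$ is the image of $\nu$ under a Lipschitz map. Second, such a
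map enlarges volumes at most by a fixed factor, so the density of $\nu$
cannot exceed $\|\mu\|_{L^\infty}$ by more than that factor.

The ingredients have precedents. On the whole of $\R^d$ the balance of
forces is the usual Euler equation for one step of a Wasserstein gradient
flow, and the derivative we compute is standard: see
\cite[Chapter 10]{AGS}, \cite{CDFLS} and \cite[Proposition 3.2]{CLM}. The
closest argument we know is that of Blanchet and Carlier
\cite[Section 5]{BlaCar}, who bound the density of a Cournot-Nash
equilibrium by a change of variables through the same map. They assume that
the potential is convex, which makes the map injective, and that the
optimal locations are interior to the domain. Neither is assumed here. The
use of a Lipschitz inverse map to get absolute continuity goes back at
least to McCann's work on displacement interpolation \cite{mccann}.
Finally, the fact that the forces point inwards is observed in \cite{San},
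where it excludes boundary maxima of the regularized densities. Our
contribution is to use this fact to produce an admissible variation of the
original problem, after which the whole theorem has an elementary proof.

\section{Preliminaries on Transport Plans}\label{sec2}

Throughout, $\Omega\subset\R^d$ is compact and convex, with nonempty
interior and diameter $D$, and $V\in C^2([0,+\infty[)$ satisfies
$V'\geq0$. We set $w(z)=V(|z|^2)$. This function is $C^2$, so its gradient
$\nabla w(z)=2V'(|z|^2)z$ has a finite Lipschitz constant $L$ on the ball
$\{|z|\leq D\}$. Measures on $\Omega$ are also regarded as measures on
$\R^d$.

Let $\Gamma$ be the set of the plans $\gamma\in\pical(\Omega\times\Omega)$
with first marginal $\mu$, and define on $\Gamma$
$$J(\gamma)=\frac12\int|x-y|^2\,d\gamma(x,y)
+\iint w(y-y')\,d\gamma(x,y)\,d\gamma(x',y').$$
The set $\Gamma$ is weakly compact, and $J$ is weakly continuous because
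its integrands are continuous. The last term depends only on the second
marginal of $\gamma$, so the definition of $W_2$ gives
$$\F^\mu(\nu)=\min\left\{J(\gamma)\ :\ \gamma\in\Gamma,\
(\pi_2)_\sharp\gamma=\nu\right\}.$$
Hence {\it $\F^\mu$ has minimizers, and they are exactly the second
marginals of the minimizers of $J$ on $\Gamma$}.

We will also use the standard fact that, if $K\subset\R^d$ is compact and
$s:K\to\R^d$ is $\Lambda$-Lipschitz, then the Lebesgue measures of $K$ and
$s(K)$ satisfy
\begin{equation}\label{volume}
|s(K)|\leq\Lambda^d|K|.
\end{equation}
Indeed $s$ multiplies diameters by at most $\Lambda$, and Lebesgue measure
coincides with $d$-dimensional Hausdorff measure (see
\cite[Chapter 2]{EvaGar}).

\section{Optimality Condition and Density Bound}\label{sec3}

To a measure $\nu\in\pical(\Omega)$ we associate the map
$s_\nu:\Omega\to\R^d$ given by
\begin{equation}\label{defis}
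s_\nu(y)=y+2\int_\Omega\nabla w(y-z)\,\nu(dz).
\end{equation}
It is $(1+2L)$-Lipschitz, however singular $\nu$ may be.

\begin{teo}\label{optimality}
If $\mu\in\pical(\Omega)$ and $\nu$ minimizes $\F^\mu$, then
$(s_\nu)_\sharp\nu=\mu$.
\end{teo}

\begin{proof}
Take a minimizer $\gamma$ of $J$ with second marginal $\nu$. The function
$k(y,z)=4V'(|y-z|^2)$ satisfies $0\leq k\leq C$ on $\Omega\times\Omega$ for
some constant $C$. Set
$$\xi(x,y)=x-s_\nu(y)=(x-y)+\int_\Omega k(y,z)(z-y)\,\nu(dz).$$
For $x,y\in\Omega$ and $0\leq t\leq1/(1+C)$, the point
$$y+t\xi=\Big(1-t-t\int_\Omega k(y,z)\,\nu(dz)\Big)y+tx
+t\int_\Omega z\,k(y,z)\,\nu(dz)$$
is an average of points of $\Omega$, with nonnegative weights of total mass
one, and so it lies in $\Omega$. Therefore the image $\gamma_t$ of $\gamma$
under $(x,y)\mapsto(x,y+t\xi(x,y))$ belongs to $\Gamma$, and
$J(\gamma_t)\geq J(\gamma)=J(\gamma_0)$. Writing $\xi'=\xi(x',y')$, we have
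$$J(\gamma_t)=\frac12\int|y-x+t\xi|^2\,d\gamma
+\iint w\big(y-y'+t(\xi-\xi')\big)\,d\gamma\,d\gamma.$$
Since $\xi$ is bounded and $w$ is $C^1$, we may differentiate under the
integrals. As $\nabla w$ is odd, exchanging $(x,y)$ and $(x',y')$ shows
that $\xi$ and $-\xi'$ contribute equally. Thus
\begin{align*}
0\leq\frac{d}{dt}J(\gamma_t)\Big|_{t=0^+}
&=\int(y-x)\cdot\xi\,d\gamma
+2\iint\nabla w(y-y')\cdot\xi\,d\gamma\,d\gamma\\
&=\int\big(s_\nu(y)-x\big)\cdot\xi\,d\gamma=-\int|\xi|^2\,d\gamma.
\end{align*}
So $x=s_\nu(y)$ for $\gamma$-a.e.\ $(x,y)$. The marginals of $\gamma$ being
$\mu$ and $\nu$, this gives $\mu=(s_\nu)_\sharp\nu$.
\end{proof}

The theorem of \cite{San} follows, with $V'>0$ relaxed to $V'\geq0$.

\begin{teo}\label{princ}
Let $\Omega\subset\R^d$ be compact and convex with nonempty interior, let
$V$ be $C^2$ with $V'\geq0$, and let $\mu\in\pical(\Omega)$ have a bounded
density $u$. Then $\F^\mu$ attains its minimum on $\pical(\Omega)$, and
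every minimizer $\nu$ has a density $v$ with
\begin{equation}\label{bound}
\|v\|_{L^\infty}\leq(1+2L)^d\,\|u\|_{L^\infty}.
\end{equation}
\end{teo}

\begin{proof}
Existence was shown in Section \ref{sec2}. Let $\nu$ be any minimizer and
write $s=s_\nu$. For every compact $K\subset\Omega$, Theorem
\ref{optimality} and \eqref{volume} give
$$\nu(K)\leq\nu\big(s^{-1}(s(K))\big)=\mu(s(K))
\leq\|u\|_{L^\infty}(1+2L)^d\,|K|.$$
By inner regularity of $\nu$, the bound
$\nu(A)\leq\|u\|_{L^\infty}(1+2L)^d|A|$ holds for all Borel sets
$A\subset\Omega$. Hence $\nu$ is absolutely continuous and its density
satisfies \eqref{bound}.
\end{proof}

\begin{rem}
The same argument treats unbounded densities. Suppose that $\mu$ has a
Borel density $u:\R^d\to[0,+\infty[$, and put $\Lambda=1+2L$. For compact
$K\subset\{u\circ s\leq c\}$ we get
$\nu(K)\leq\mu(s(K))\leq c\Lambda^d|K|$. Letting $c$ run over the positive
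rationals, we see that $\nu$ has a density $v\leq\Lambda^d\,u\circ s$.
For $1<p<\infty$ it follows that
$$\int_\Omega v^p\,dy\leq\Lambda^{d(p-1)}\int_\Omega(u\circ s)^{p-1}\,d\nu
=\Lambda^{d(p-1)}\int_\Omega u^p\,dx.$$
\end{rem}

\section{An Example with Equality}\label{sec4}

Take $V(r)=\lambda r/2$ with $\lambda>0$, so that $\nabla w(z)=\lambda z$
and $L=\lambda$. If $\nu$ is a minimizer and $b=\bari(\nu)$ is its
barycenter, then \eqref{defis} becomes
$$s_\nu(y)=b+(1+2\lambda)(y-b).$$
Integrating with respect to $\nu$ and using Theorem \ref{optimality}, we
find $\bari(\mu)=b$. So, for every $\mu$, the only minimizer is the image
of $\mu$ under the homothety with center $\bari(\mu)$ and ratio
$(1+2\lambda)^{-1}$. This is the homothety found in \cite[Section 4]{San}
for the problem in which $\mu$ is optimized as well. If $\mu$ has density
$u$, then
$$v(y)=(1+2\lambda)^d\,u\big(b+(1+2\lambda)(y-b)\big),$$
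and \eqref{bound} is an equality. The factor $(1+2L)^d$ is therefore the
best possible, in every dimension and for every $L>0$.

\begin{thebibliography}{99}

\bibitem{AGS} L. Ambrosio, N. Gigli and G. Savar\'e,
{\it Gradient Flows in Metric Spaces and in the Space of Probability
Measures}, Birkh\"auser, 2005.

\bibitem{BlaCar} A. Blanchet and G. Carlier,
Remarks on existence and uniqueness of Cournot-Nash equilibria in the
non-potential case, {\it Math. Financ. Econ.} 8 (2014), 417--433;
arXiv:1405.1354.

\bibitem{ButSan} G. Buttazzo and F. Santambrogio,
A model for the optimal planning of an urban area,
{\it SIAM J. Math. Anal.} 37 (2005), 514--530.

\bibitem{CarSan} G. Carlier and F. Santambrogio,
A variational model for urban planning with traffic congestion,
{\it ESAIM Control Optim. Calc. Var.} 11 (2005), 595--613.

\bibitem{CDFLS} J. A. Carrillo, M. Di Francesco, A. Figalli, T. Laurent and
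D. Slep\v{c}ev, Global-in-time weak measure solutions and finite-time
aggregation for nonlocal interaction equations,
{\it Duke Math. J.} 156 (2011), 229--271.

\bibitem{CLM} J. A. Carrillo, S. Lisini and E. Mainini,
Gradient flows for non-smooth interaction potentials, arXiv:1206.4453.

\bibitem{CarrSan} J. A. Carrillo and F. Santambrogio,
$L^\infty$ estimates for the JKO scheme in parabolic-elliptic Keller-Segel
systems, arXiv:1709.04201.

\bibitem{DiMSan} S. Di Marino and F. Santambrogio,
JKO estimates in linear and non-linear Fokker-Planck equations, and
Keller-Segel: $L^p$ and Sobolev bounds, arXiv:1911.10999.

\bibitem{EvaGar} L. C. Evans and R. F. Gariepy,
{\it Measure Theory and Fine Properties of Functions}, CRC Press, 1992.

\bibitem{mccann} R. J. McCann,
A convexity principle for interacting gases,
{\it Adv. Math.} 128 (1997), 153--179.

\bibitem{San} F. Santambrogio,
Transport and concentration problems with interaction effects,
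{\it J. Global Optim.} 38 (2007), 129--141; arXiv version, August 2005.

\end{thebibliography}

\end{document}
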